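# Job Shop Scheduling with Discrete Earliness and Tardiness: A Square-Root Law for the Shipment Delay

Claude

*Autonomous unpublished manuscript*

We study a job shop that ships at the end of each of $z$ periods and pays for every period by which a job is early or tardy. The numbers of machines and of operations per job are fixed, and the longest operation, of duration $\tau$, is shorter than a period. We ask how long shipments must be allowed to wait before a polynomial algorithm can match the optimal cost attainable without waiting. For periods of equal duration, a wait of $\tau\sqrt z$ times a power of $\log z$ is sufficient. The exponent is best possible: unless P = NP, a wait of $\tau z^{1/2-\varepsilon}$ does not permit any constant approximation ratio, even on three machines. For periods of unequal duration, the critical exponent is 1. For flow shops, in which jobs may skip machines, a wait of $O(\tau\log z)$ is sufficient. Unless P = NP, no constant multiple of $\tau$ is sufficient, even on two machines. The algorithms accept arbitrary period specific job penalties, and the lower bounds hold for symmetric staircase penalties.

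**Key words :** Production/Scheduling, Job Shop, Early/Tardy Problem, Periodic Shipment, Approximation Algorithms.

## 1 Introduction

When finished goods leave a plant at fixed dates, the cost of a job depends only on the shipment that carries it. Harhalakis, Nagi and Proth (1992) model this by dividing the horizon into periods and giving each job a staircase earliness and tardiness (E/T) penalty. For one machine, they observe that the essential decision is the period of each job. They prove NP-completeness and develop a branch-and-bound method. They close by proposing an extension to the general job shop, which is the subject of this paper.

In a job shop, an assignment of work to periods is only a plan. Operations are indivisible and machines wait for each other, so a little time may be lost in every period. A fully loaded shop never recovers this time. The basic question is whether these losses must accumulate over the horizon, and how fast.

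To measure them, we let every shipment wait for a common *grace time*. The calendar and the machine speeds are unchanged. We compare the cost of a schedule that uses the grace time with the optimal cost without it. Table 1.1 gives our results for fixed numbers $m$ of machines and $\mu$ of operations per job. Grace times are in units of the longest operation, and $\varepsilon>0$ is arbitrary.

| Shop | Grace with which the optimal cost is matched in polynomial time | Grace with which no constant ratio is possible |
|---|---|---|
| Job shop, equal periods | $O(\sqrt z\,(\log 2z)^{\mu+1})$ | $z^{1/2-\varepsilon}$, for $m=\mu=3$ |
| Job shop, unequal periods | $O(z\log 2z)$ | $z^{1-\varepsilon}$, for $m=\mu=3$ |
| Flow shop (machines may be skipped) | $O(\log 2z)$ | any constant, and $(\log z)^{1/4-\varepsilon}$, for $m=2$ |

*Table 1.1 : Summary of results. The lower bounds assume P ≠ NP, except $(\log z)^{1/4-\varepsilon}$, which assumes that NP has no quasi-polynomial algorithms.*

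The first row is the main result. The square root comes from a trade-off. A reversal of the flow of work between two machines makes one of them wait, unless a stock of partly processed jobs is at hand. Such a stock is expensive only if the preceding operations are much longer, say by a factor $p$. These long operations use capacity, so the situation can occur in only about $z/p$ periods. The costs $p$ and $z/p$ balance at $\sqrt z$. Both the algorithm and the lower bound follow this reasoning.

Earlier work on fixed delivery dates includes Lee and Li (1996), and Hall *et al* (2001). For continuous E/T penalties on one machine, Garey *et al* (1988) prove NP-completeness, and Müller-Hannemann and Sonnikow (2009) exclude any constant ratio in the weighted case. The closest positive results concern other criteria. Sevast'janov (see his 1994 survey) schedules a job shop within $O(m\mu^3\tau)$ of its largest machine load. Applied to a plan period by period, his theorem gives a loss linear in $z$. Bertsimas and Sethuraman (2002), and Bertsimas *et al* (2003) round fluid solutions for makespan and holding costs, with errors that depend on the number of job types. We know of no earlier bounds like those of Table 1.1 for E/T criteria.

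We borrow several techniques. The use of vector rearrangement is due to the makespan literature just cited. Our rounding follows Karmarkar and Karp (1982), and Bansal and Kulkarni (2015); see also Bérczi *et al* (2026). Gamarnik (2003) uses priority to early stages to keep queues bounded in packet networks. The two-machine lower bound adapts the tree construction for vector balancing of Bansal *et al* (2021).

Section 2 formulates the problem, and section 3 proves the lower bounds. Section 4 contains two preliminary results. Section 5 obtains a plan from a linear program, and section 6 converts the plan into a schedule. Section 7 concludes.

## 2 Problem Formulation

There are $m$ machines and $N$ jobs, all available at time 0. A job is a chain of at most $\mu$ operations. Operation $o$ requires a given machine for a time $t_o>0$, without preemption. A machine executes one operation at a time and may stay idle. Let $\tau=\max t_o$. The shop is a *flow shop* if every job visits machines in strictly increasing order of index, possibly skipping some.

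Period $k=1,\dots,z$ has duration $\Delta_k>\tau$ and ends at $\partial_k=\Delta_1+\dots+\Delta_k$. We set $\partial_0=0$ and $\partial_{z+1}=\infty$. The periods are *equal* if all $\Delta_k$ have the same value $\Delta$.

Job $j$ pays $f_j(x)\ge0$ if it is booked in period $x\in\{1,\dots,z+1\}$. The *staircase* penalty with due date $d_j$ is

$$f_j(x)=w_j^+(d_j-x)^+ + w_j^-(x-d_j)^+ . \tag{2.1}$$

It is *symmetric* if $w_j^+=w_j^-$.

A *schedule with grace* $\gamma$ is a feasible timing of the operations, with job completion times $C_j$, together with bookings $x_j$ such that

$$\partial_{x_j-1}<C_j\le\partial_{x_j}+\gamma . \tag{2.2}$$

Its cost is $\sum_j f_j(x_j)$. Let OPT be the least cost with grace 0. For $m=\mu=1$ and penalties (2.1), this is the problem of Harhalakis *et al*.

A *$(\rho,g)$-algorithm* returns a schedule with grace $g(z)\tau$ and cost at most $\rho\cdot$OPT. Its running time must be polynomial in $N$, $z$ and the length of the rational data. Throughout, $m$ and $\mu$ are fixed, and the constants in $O(\cdot)$ may depend on them.

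## 3 NP-hardness

In this section $\rho$ is a fixed positive integer, and all operations have duration at most 1.

### 3.1 An auxiliary problem

There are $K$ *slots* in a row, each with a capacity, and $n$ *items*. Each item has a size and a *range*, which is an interval of slots. Total size equals total capacity. An *assignment* puts every item in a slot of its range.

*Cut* $i$, for $0\le i\le K$, separates the first $i$ slots from the others. Its *error* $e_i$ is the size assigned to the first $i$ slots minus their capacity. Thus $e_0=e_K=0$.

The ranges are *nested with depth $h$* if any two are disjoint or comparable by inclusion, and no slot lies in more than $h$ distinct ranges. Maack and Jansen (2020) prove a hardness gap for assignment with arbitrary intervals. We need nested intervals, because these can be enforced by staircase penalties.

We start from satisfiability with three distinct variables per clause and at most four occurrences per variable, which is NP-complete (Tovey 1984). Let $q$ be the number of clauses, and let $\delta=1/(2\cdot10^{12})$.

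**Lemma 1:**
From such a formula one can construct, in polynomial time, an instance with sizes at most 1, capacities at most 2, and ranges nested with depth 3, such that:

(i) if the formula is satisfiable, some assignment has all errors zero;

(ii) otherwise, every assignment has $|e_i|\ge\delta$ for some $i$.

*Proof :*
We describe the numbers before division by $2\cdot10^9$. Let

$$\nu=4(q+1)^2,\qquad \eta=\frac1{100(q+1)},\qquad P_i=10^9+10\cdot4^i\quad(0\le i\le10).$$

*Clauses.* An item with *label* $\lambda$ has size $P_0+\eta\lambda$, and its range is the whole row. Clause $c\in\{1,\dots,q\}$ supplies $6\nu$ items with label $c$, $2\nu$ with label $c-1$, and $2\nu$ with label $c+1$. It has $2\nu$ consecutive slots of capacity $2P_0+2\eta c$.

*Variables.* A variable with $r\ge1$ occurrences has its own section of the row, containing $b=2r+2$ blocks of $\nu$ slots each. For $i=1,\dots,b$, it supplies $\nu$ *light* items of class $i$ and size $P_i$, and $\nu$ *heavy* items of class $i$ and size $P_i+1+\pi_i$. Here $\pi_1=1/(10\nu)$, $\pi_i=\eta$ for odd $i\ge3$, and $\pi_i=0$ for even $i$. The range of these items is the section.

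Let $i^-$ be the cyclic predecessor of $i$ in $\{1,\dots,b\}$. A slot of block $i$ has capacity $P_{i^-}+P_i+1$ plus a supplement:

- In blocks 1 and 2, the supplement is $\pi_1$.
- Each pair of blocks $i,i+1$, with $i\ge3$ odd, represents one occurrence, say in clause $c$. Let $\beta\in\{0,1\}$ be the value of the variable that satisfies this clause. The supplements are $P_0+\eta(c+\beta)$ and $P_0+\eta(c+1-\beta)$, respectively.

Between blocks 1 and 2 we insert two *small slots* of capacity $1/10$. One *lock* item of size $1/10$ has the section as its range. There are $\nu$ *grains* of size $\pi_1$ whose range is block 1 together with the first small slot. Another $\nu$ grains have as their range the second small slot together with block 2.

The ranges are nested with depth 3. The capacity of a section exceeds the size of its own items by $2\nu(P_0+\eta c)$ for each occurrence in a clause $c$. It follows that total size equals total capacity.

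(i) Let $\theta\in\{0,1\}$ be the value of a variable in a satisfying assignment. Give each slot of block $i$ one item of class $i$ and one of class $i^-$. Only the first is heavy if $\theta=1$, and only the second if $\theta=0$.

Exactly one of blocks 1 and 2 is now full. Its grains fill the adjacent small slot. The other block takes its own grains, and the lock fills the other small slot.

Complete the two blocks of an occurrence with the labels $c+(\beta-\theta)$ and $c-(\beta-\theta)$. A clause has at most two false literals, so its supply is sufficient. Its remaining items fill its own slots in pairs $(c,c)$ or $(c-1,c+1)$.

(ii) Suppose that all unscaled errors have absolute value below $0.001$. Then every run of consecutive slots is filled to within $0.002$ of its capacity. We construct a satisfying assignment.

Every item other than a lock or a grain has size between $10^9$ and $1.02\cdot10^9$. Hence the number of such items in a slot equals the number of terms $P_i$ in its capacity, which is at most three. The small terms (multiples of $\eta$ and $\pi_1$, and the lock) total less than $0.4$ in the content of a slot and in its capacity. The remaining integer terms must therefore agree.

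Reduction modulo 10 shows that each slot of a block contains exactly one heavy item. Uniqueness of expansion in base 4 shows that each slot contains exactly the classes named in its capacity, where labelled items form class 0.

Let block $i$ of a variable contain $\theta_i\nu$ heavy items of class $i$. Counting the heavy items of class $i^-$ gives $\theta_{i^-}+(1-\theta_i)=1$. So all $\theta_i$ have a common value $\theta$.

Let $\iota=1$ if the lock is in block 1 or the first small slot, and $\iota=0$ otherwise. The content of this run exceeds its capacity by $(\theta+\iota-1)/10$. Thus $\theta$ is within $0.02$ of $1-\iota$. We give the variable the value $1-\iota$.

Put $\xi=0.002/\eta=(q+1)/5$. For an occurrence in clause $c$, the sums of $\lambda-c$ over its two blocks are within $\xi$ of $\nu(\beta-\theta)$ and $-\nu(\beta-\theta)$. The sum over both blocks is within $\xi$ of zero, and so is the sum over the slots of clause $c$.

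Suppose that clause $c$ is false. From each of its three occurrences, take the labelled items in the block with the larger sum. For every $c'>c$, take also the $10\nu$ labelled items in the occurrence blocks and slots of $c'$. With $Z=\sum_{c'>c}10\nu(c'-c)$, the items taken satisfy

$$\sum(\lambda-c)\ge Z+2.94\nu-4q\xi>Z+2\nu .$$

However, the sum of $(\lambda-c)^+$ over all labelled items is exactly $Z+2\nu$. This is a contradiction.

Q.E.D.

### 3.2 From slots to periods

Consider an instance with $K$ slots and ranges nested with depth $h$. Let $s$ and $\Lambda$ be positive integers, and put $u_j=s(4K\Lambda)^{h-j}$ for $0\le j\le h$.

The *level* of a range is the number of distinct ranges containing it, itself included. The level of a cut is the number of distinct ranges containing both adjacent slots. Cuts 0 and $K$ have level 0.

Each slot becomes one period. A cut of level $j$ becomes $u_j$ periods, then a *marker* of $s$ periods, then $u_j$ more periods. This *layout* has at most $4(K+1)s(4K\Lambda)^h$ periods.

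An item whose range has level $j$ becomes a job with both weights equal to $1/(4Ku_j)$. It is due in the period of the first slot of its range. It is *astray* if it is not booked strictly between the two markers that bound its range.

**Lemma 2:**
An item booked in the period of a slot of its range costs at most 1. An item that is astray costs more than $\Lambda$.

*Proof :*
The cuts inside a range of level $j$ have level at least $j$. The range therefore spans at most $4Ku_j$ periods. The two bounding cuts have level at most $j-1$. Their markers are therefore more than $u_{j-1}=4K\Lambda u_j$ periods from the due date.

Q.E.D.

Suppose that no item is astray, and choose one period boundary in each marker. Associate each item with the slot that lies between the same two chosen boundaries as its booking. This gives an assignment, which we call *induced*.

Let $n^*$ be the total number of items in a construction. All other jobs will be *rigid*, which means that both their weights equal $\rho n^*+1$. A schedule of cost at most $\rho n^*$ books every rigid job at its due date. To *top up* a machine in a period is to add rigid one-operation jobs due in that period, called *fillers*, until the planned load equals the duration of the period.

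In each reduction we show that a satisfiable formula gives OPT $\le n^*$. We also show that an unsatisfiable formula admits no schedule with grace $G$ and cost at most $\rho n^*$, where $G$ is a positive integer parameter. A $(\rho,g)$-algorithm with $g(z)\le G$ then decides satisfiability.

### 3.3 Job shops

**Theorem 1:**
Let $\varepsilon>0$ and $\rho\ge1$ be fixed. Consider job shops with $m=\mu=3$ and symmetric staircase penalties. Unless P = NP,

(a) there is no $(\rho,z^{1/2-\varepsilon})$-algorithm for equal periods;

(b) there is no $(\rho,z^{1-\varepsilon})$-algorithm for periods of arbitrary durations.

*Proof :*
Take the instance of Lemma 1, with $n$ items and $K$ slots, and put

$$R=32G/\delta,\qquad \Lambda=16\rho n/\delta,\qquad p=2(n+1)(K+1)R .$$

The horizon consists of $R$ consecutive copies of the layout, each with its own items. Thus $n^*=nR$. The machines are $M_0,M_1,M_2$. An item is a single operation on $M_1$, of duration equal to its size.

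Each marker consists of $n+1$ repetitions of the sequence

*gate, forward barrier, gate, backward barrier.*

A barrier is one period. A gate lasts $4Gp$ time units, and consists of $p$ equal periods in case (a) and of one period in case (b). Every period outside the gates has duration $4G$. There are exactly $p$ barriers in the horizon.

A *batch* of $4Gp-1$ rigid jobs is due in each barrier. Each of these jobs begins with an operation of duration 1 on $M_0$, followed by two operations of duration $1/p$. These two are on $M_1$ and then $M_2$ for a forward barrier, and on $M_2$ and then $M_1$ for a backward barrier.

The first operations of a batch are planned consecutively from the start of the preceding gate. The other operations are planned in the barrier. In the period of a slot, the planned load of $M_1$ is the capacity of the slot. We top up all machines in all periods, except $M_1$ and $M_2$ in the barriers.

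If the formula is satisfiable, place the items by Lemma 1(i). Each batch fits in its barrier, with the second machine running $1/p$ behind the first. Hence OPT $\le n^*$.

Now suppose that the formula is unsatisfiable, and that a schedule with grace $G$ costs at most $\rho nR$. By Lemma 2, at most $\rho nR/\Lambda=2G$ items are astray. Call a copy *clean* if none of its items is astray and no item of another copy is booked in it. At least $R-4G\ge R/2$ copies are clean.

Let $I_a(t)$ be the idle time of $M_a$ in $[0,t]$, and let $W(t)=I_2(t)-I_1(t)$. This is the work done by $M_1$ minus the work done by $M_2$. Consider a barrier $k$ in which no item is booked, and its midpoint $t=\partial_{k-1}+2G$. We have three facts.

1. Every job booked before $k$ is complete at $t$. No item or filler booked after $k$ has started.
2. The jobs due by period $k$ require $\partial_k$ time units on $M_0$, and they are complete by $\partial_k+G$. So at most $G$ jobs of later batches have passed $M_0$ by time $t$. They account for at most $G/p$ units of work on each of $M_1$ and $M_2$.
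3. The batch of $k$ has received at least as much work on $M_1$ as on $M_2$ if the barrier is forward. The reverse holds if it is backward.

Let $\omega$ be the size of the items booked before $k$, minus the capacity of the slots before $k$. The planned loads of $M_1$ and $M_2$ before period $k$ are equal. Therefore

$$W(t)\ge\omega-G/p\ \text{ (forward)},\qquad W(t)\le\omega+G/p\ \text{ (backward)}. \tag{3.1}$$

In each marker of a clean copy, choose a repetition in which no item is booked, and consider the induced assignment. At both chosen barriers of cut $i$, we have $\omega=\omega_0+e_i$, where $\omega_0$ depends only on the copy.

Since $e_0=0$, Lemma 1(ii) gives two cuts whose errors differ by at least $\delta$. Apply (3.1) at the forward barrier of the cut with the larger error, and at the backward barrier of the other. We find that $W$ varies by at least $\delta-2G/p\ge\delta/2$ during the copy. Both $I_1$ and $I_2$ are nondecreasing, so their sum grows by at least $\delta/2$. Over all clean copies, it grows by at least $R\delta/4=8G$.

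On the other hand, each of $M_1$ and $M_2$ has total work $\partial_z-1$. All of it is done by time $\partial_z+G$, except for at most $2G$ items that are astray. At that time, $I_1+I_2\le2(G+1)+2G<8G$. This is a contradiction.

Finally, $z\le G^2\,\mathrm{poly}(q)$ in case (a), and $z\le G\,\mathrm{poly}(q)$ in case (b). Taking for $G$ a sufficiently large polynomial in $q$ gives $z^{1/2-\varepsilon}\le G$ and $z^{1-\varepsilon}\le G$, respectively. The construction has polynomial size.

Q.E.D.

### 3.4 Flow shops

A flow shop cannot contain barriers in both directions. Errors can nevertheless be made to accumulate, much more slowly, by nesting copies of the auxiliary problem.

**Theorem 2:**
Let $\varepsilon>0$ and $\rho\ge1$ be fixed. Consider two-machine flow shops, as defined in section 2, with equal periods and symmetric staircase penalties. Unless P = NP, there is no $(\rho,G)$-algorithm for any constant $G$. Unless NP has quasi-polynomial algorithms, there is no $(\rho,(\log z)^{1/4-\varepsilon})$-algorithm.

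*Proof :*
Put $\alpha=1/(3G+3)$, $\zeta=\alpha\delta$ and $L=65/\zeta^2$. Let $X\subset[1/4,3/4]$ be a rational grid of $O(G)$ points that comes within $\zeta/128$ of every point of this interval.

We define auxiliary instances $J(\ell,x)$ whose sizes, capacities and errors are vectors with two coordinates. The instance $J(0,x)$ is empty. For $\ell\ge1$, take the instance of Lemma 1 and multiply its sizes and capacities by $(1-x,x)$. Call its $n$ items *principal*. At every inner cut, insert $n+1$ *packs*, each consisting of one copy of $J(\ell-1,x')$ for every $x'\in X$. A principal item keeps the first and last slots of its range.

The instance $J(L,1/2)$ has $(qG)^{O(L)}$ slots and items, and its ranges are nested with depth $3L$. Lay it out with $s=1$, $\Lambda=\rho n^*$ and $\Delta=4$. The two coordinates of an item are its processing times on $M_1$ and $M_2$. The capacities are the planned loads, and both machines are topped up in all periods.

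If the formula is satisfiable, all slots can be filled exactly. In each period, $M_1$ executes the items first and $M_2$ executes them last. The items take at most 2 time units on each machine, so this is feasible. Hence OPT $\le n^*$.

Suppose that the formula is unsatisfiable, and that a schedule with grace $G$ costs at most $\rho n^*$. No item is astray. Let $D=(D_1,D_2)$ be the error of the induced assignment at a cut, with chosen boundary $\partial_k$.

The jobs booked by period $k$ require $\partial_k+D_1$ time units on $M_1$, and they finish by $\partial_k+G$. The other jobs require $\partial_z-\partial_k-D_2$ time units on $M_2$, all within $[\partial_k-1,\partial_z+G]$. Hence $D_1\le G$ and $D_2\ge-G-1$. Consequently, at every cut, both terms of

$$\Phi(D)=\exp(\alpha D_1)+\exp(-\alpha D_2)$$

are less than $3/2$. Write $u(D)=\exp(\alpha D_1)/\Phi(D)$. At a cut with $\Phi(D)\ge2$, we have $u(D)\in[1/4,3/4]$.

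We descend through copies $J(\ell,x)$ with two properties:

- No item from outside the copy is assigned to it.
- The error $D$ at its left end satisfies $\Phi(D)\ge2$ and $|u(D)-x|\le\zeta/128$.

The whole instance has these properties, with $D=0$.

At each inner principal cut of the current copy, choose a pack that contains no principal item. These packs divide the principal items among the principal slots, which gives an assignment for the instance of Lemma 1. At some inner cut its error $e$ satisfies $|e|\ge\delta$. The items of a subcopy stay in that subcopy and match its total capacity. So every subcopy in the chosen pack has the error $D'=D+e(1-x,x)$ at its left end.

With $u=u(D)$, we have $\Phi(D')/\Phi(D)=\varphi(\alpha e)$, where

$$\varphi(y)=u\exp((1-x)y)+(1-u)\exp(-xy).$$

This function is convex, with $\varphi(0)=1$ and $\varphi'(0)=u-x$. Moreover, $\varphi''\ge\varphi/16\ge1/32$ on $[-\zeta,\zeta]$. Hence

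$$\varphi(\pm\zeta)\ge1-\zeta^2/128+\zeta^2/64=1+\zeta^2/128 .$$

By convexity, the same bound holds for $\varphi(\alpha e)$. We continue in the subcopy of the chosen pack whose parameter is closest to $u(D')$. After $L$ steps, $\Phi\ge2(1+\zeta^2/128)^L>3$, which is a contradiction.

The construction has size $(qG)^{O(G^4)}$, which is polynomial for constant $G$. For $G=\lceil(\log q)^{1/\varepsilon}\rceil$ it is quasi-polynomial, and $\log z=O(G^{4+\varepsilon})$. Then $(\log z)^{1/4-\varepsilon}\le G$ for large $q$.

Q.E.D.

## 4 Preliminary Results

From now on the penalties are arbitrary, and time is scaled so that $\tau=1$.

A *pattern* for a job either assigns its operations to nondecreasing periods in $\{1,\dots,z\}$, or defers the whole job to period $z+1$. Its cost is the penalty for the period of the last operation. A *plan* selects one pattern for each job. It has *excess* $E\ge0$ if, on every machine and for all $1\le a\le b\le z$,

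$$\text{the load assigned to periods } a,\dots,b \text{ is at most } \partial_b-\partial_{a-1}+E. \tag{4.1}$$

Deferred jobs are executed after time $\partial_z$ and after all other jobs. We disregard them when constructing a schedule from a plan.

The *fluid* of a set of operations is obtained by spreading the duration of each operation uniformly over its period. On one machine, an interval $J$ contains at most $|J|+E$ units of fluid. Indeed, cumulative fluid minus elapsed time is linear within each period, so its largest increase occurs between period boundaries, where (4.1) applies.

We use the following form of the Steinitz lemma (Grinberg and Sevast'yanov 1980; see also Sevast'janov 1994). Vectors in $\mathbb R^d$ that have norm at most 1 and sum to zero can be ordered, in polynomial time, so that every partial sum has norm at most $d$. We apply it with the maximum norm.

**Lemma 3:**
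Divide the operations of a plan into $d$ classes. In polynomial time, one can give each operation of period $k$ a *nominal time* in $(\partial_{k-1},\partial_k]$ such that:

(i) nominal times are nondecreasing along every job;

(ii) for every class and interval $J$, the duration of the operations of the class with nominal time in $J$ differs from the fluid of the class in $J$ by at most $2\mu(d+1)$.

*Proof :*
Suppose that $n_k$ jobs have operations in period $k$. Represent each by its vector of class loads in that period, which lies in $[0,\mu]^d$. Subtract the mean vector and apply the Steinitz lemma. Give the operations of the $r$-th job the nominal time $\partial_{k-1}+r\Delta_k/n_k$.

At these times, the cumulative load of a class is within $\mu d$ of its cumulative fluid. Between two consecutive such times, the fluid grows by at most $\mu$. Taking the difference at the two ends of $J$ proves (ii).

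Q.E.D.

Suppose now that each operation has a time at which it becomes *ready*. A machine is *dispatched by priority* if, whenever it is free and some operation is ready and unstarted, it starts such an operation of highest priority.

**Lemma 4:**
On a machine dispatched by priority, let $\mathcal S$ be a set of operations that have priority over all the others. For every time $t$ there is a time $s\le t$ such that:

(i) every operation of $\mathcal S$ that completes at $s$ or later becomes ready at $s$ or later, or completes exactly at $s<t$;

(ii) the machine spends at least $t-s-1$ time units of $[s,t]$ on $\mathcal S$.

*Proof :*
Take the maximal, possibly empty, stretch of uninterrupted work on $\mathcal S$ that ends at $t$. If it is preceded by idle time, or begins at time 0, let $s$ be its beginning. Every operation that was ready before $s$ then completed before $s$.

Otherwise, let $s<t$ be the starting time of the operation outside $\mathcal S$ that precedes the stretch. No operation of $\mathcal S$ was waiting at $s$, and this operation lasts at most 1.

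Q.E.D.

## 5 A Linear Programming Formulation

Let $y_{jP}$ be the fraction of job $j$ that follows pattern $P$, and let $c_{jP}$ be the cost of this pattern. Let $\ell_{jP}(i,k)$ be the load that it places on machine $i$ in period $k$.

Minimize : $$\sum_{j,P}c_{jP}\,y_{jP} \tag{5.1}$$

Subject to : $$\sum_P y_{jP}=1\ \text{ for all } j,\qquad y\ge0, \tag{5.2}$$

$$\sum_{k=a}^b\sum_{j,P}\ell_{jP}(i,k)\,y_{jP}\le\partial_b-\partial_{a-1}+1\quad\text{for all } i \text{ and } 1\le a\le b\le z. \tag{5.3}$$

The program has polynomial size because $\mu$ is fixed. In any schedule, the operations completed in periods $a,\dots,b$ are executed within $[\partial_{a-1}-1,\partial_b]$. Hence the value of the program is at most OPT.

**Lemma 5:**
A plan with cost at most OPT and excess $E=1+16\mu(m+\lceil\log_2z\rceil)$ can be found in polynomial time.

*Proof :*
A vertex of the polytope defined by (5.2) and $g$ further equations has at most $2g$ fractional variables. This is because the number of positive variables exceeds the number of jobs by at most $g$, and a fractional job has at least two positive variables.

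Solve the program. Replace (5.3) by $mz$ equations that fix the current load of every machine in every period, and pass to a cheapest vertex. At most $2mz$ variables are now fractional.

While the number $F$ of fractional variables is at least $8m$, perform the following round. Freeze the integral variables. On each machine, list the operations of the fractional patterns in order of period. Cut each list into groups of $8\mu$, the last group possibly smaller. There are at most $F/8+m\le F/4$ groups in all. Pass to a cheapest vertex subject only to (5.2) and to equations that preserve the $y$-weighted load of every group.

A round does not increase the cost, and it at least halves $F$. So there are at most $\log_2z$ rounds. The load of a machine in periods $1,\dots,k$ changes by at most $8\mu$ in a round, because at most one group is split at $k$.

At the end, give each fractional job the cheapest pattern that it uses. This changes the same load by at most $8m\mu$. The load of periods $a,\dots,b$ is a difference of two such loads, so (4.1) follows from (5.3).

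Q.E.D.

## 6 A Dispatching Algorithm

We execute the plan of Lemma 5 so that every job can be booked in its planned period. The cost is then at most OPT, and only the grace time remains to be bounded.

### 6.1 Flow shops

**Theorem 3:**
For flow shops with fixed $m$, arbitrary period durations and arbitrary penalties, there is a $(1,O(\log2z))$-algorithm.

*Proof :*
Apply Lemma 3 with one class per machine, and let $H=E+2\mu(m+1)$. On any machine, the operations with nominal time in an interval $J$ have total duration at most $|J|+H$.

Machine $i=1,\dots,m$ executes its operations in order of nominal time. It starts an operation with nominal time $u$ as soon as possible, but not before $u+(i-1)H$.

The uninterrupted run that ends with this operation begins at $u'+(i-1)H$, for some nominal time $u'\le u$. Its length is at most $u-u'+H$. So the operation is complete by $u+iH$, and the precedence constraints hold. Every job satisfies (2.2) with $\gamma=mH$.

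Q.E.D.

### 6.2 The algorithm for job shops

In a job shop, the machines cannot be given increasing lags. We use instead the fact that only the last operation of a job is penalized, so that the other operations may be done far in advance.

It is convenient to reverse time. Period $k$ now occupies $(\partial_z-\partial_k,\ \partial_z-\partial_{k-1}]$, and every chain is read backward. Number the *stages* of a job $h=0,1,\dots$, so that stage 0 is its original last operation. Stage 0 must be punctual. The other stages may be delayed, provided that all work ends soon after the horizon.

Put

$$p=\lceil\sqrt z\rceil,\qquad c_0=4\mu^2(2m\mu+1),\qquad D=8(E+c_0+1).$$

Let $A$ be the least integer such that

$$A-1\ge\max\{8m(\mu+1),\,4mc\},\qquad\text{where } c=\lceil\log_2(pA^\mu)\rceil. \tag{6.1}$$

Both $D$ and $A$ are $O(\log2z)$.

**Algorithm 1** (equal periods):

1. *Classification.* Let $\sigma_j$ be the duration of the longest operation of job $j$. Its operation $o$ of stage $h$ has *value* $v_o=\sigma_jA^{-h}$ and *density* $v_o/t_o$. It is *thin* if $h\ge1$ and its density exceeds $p$. Thin operations and operations of stage 0 are *express*. The others are *ordinary*, and their densities lie in $[A^{-\mu},p]$.

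2. *Nominal times.* Apply Lemma 3 with the $2m\mu$ classes determined by machine, stage, and whether the operation is express.

3. *Pauses.* A period is *crowded* if its thin operations have total duration more than $\Delta/(4\mu)$. A *segment* is a single crowded period or a maximal run of other periods. Insert a pause of length $(\mu+1)D$ between consecutive segments, moving the nominal times and the fluid with their periods.

4. *Targets.* An operation $o$ of stage $h$ and nominal time $u$ has the *target* $a_o=u+hD$. Its ready time $r_o$ is the later of $a_o$ and the completion time of the preceding stage, if there is one.

5. *Dispatching.* Dispatch every machine by priority. Express operations come first, in order of ready time. Ordinary operations follow, in order of nonincreasing density.

For periods of arbitrary durations, we use a variant in which every operation is declared express and every period is declared crowded. The next two lemmas hold for both versions.

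### 6.3 Analysis

**Lemma 6:**
On any machine and for any interval $J$,

(i) the operations with target in $J$ have total duration at most $|J|+(\mu+1)D-2$;

(ii) the express operations with target in $J$ have total duration at most $|J|+D/2-1$.

*Proof :*
A machine has $2\mu$ classes. By Lemma 3, replacing its operations by their fluid causes an error of at most $c_0$, even when the classes are shifted by different amounts.

In (i), the nominal times lie in an interval of length $|J|+\mu D$. The duration is therefore at most $|J|+\mu D+E+c_0$.

For (ii), shift the express fluid of stage $h$ by $hD$. We claim that a single segment contributes at most $|J|+E+D/4$ to any interval $J=[s,t]$.

If the segment is a crowded period $k$, each stage contributes at most the fraction $\min\{1,|J|/\Delta_k\}$ of its load. These loads total at most $\Delta_k+E$, so the contribution is at most $|J|+E$.

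Otherwise, the contribution is at most the unshifted fluid of the segment in $J$, plus its thin fluid in $[s-\mu D,s]$. The first term is at most $|J|+E$. The second is at most $\mu D/(4\mu)=D/4$. This proves the claim.

The shifted fluids of consecutive segments are separated by gaps of length at least $D\ge E+D/4$. An interval that meets several of them contains the gaps in between. So the bound of the claim also holds for all segments together. Adding $c_0$ gives (ii).

Q.E.D.

Let $C_o$ be the completion time of operation $o$. An operation is *held* at time $t$ if $a_o<t\le r_o$. An ordinary operation is *pending* at $t$ if $a_o<t\le C_o$. Let $Y(t)$ and $V(t)$ be the total values of the held and of the pending operations, respectively. An operation of stage 0 is never held.

**Lemma 7:**
Every express operation satisfies $C_o\le r_o+D$. At all times, $V(t)\le4m(\mu+1)pD$.

*Proof :*
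Let $r^*$ be the earliest ready time of an express operation with $C_o>r_o+D$. Set $r^*=\infty$ if there is none. Let $V^*$ and $Y^*$ be the maxima of $V$ and $Y$ over the times $t\le r^*$.

*Step 1 : held value is small compared with pending value.* Let an operation of stage $h$ be held at $t\le r^*$. Its predecessor $o'$ has $C_{o'}\ge t$ and $a_{o'}<t-D$.

If $o'$ is ordinary, it is pending at $t$. If $o'$ is express, then either $r_{o'}\ge r^*\ge t$, or $r_{o'}\ge C_{o'}-D\ge t-D$. In both cases $o'$ is held at $t-D$, and we repeat the argument.

Since stage 0 is never held, we reach an ordinary operation of some stage $h-i$, with $i\ge1$, that is pending at $t-(i-1)D$. Its value is $A^i$ times that of the held operation. For each fixed $i$, this correspondence is injective. Therefore

$$Y^*\le\sum_{i\ge1}A^{-i}V^*=\frac{V^*}{A-1}. \tag{6.2}$$

In the variant there are no ordinary operations, so $V^*=Y^*=0$ and we pass to Step 3.

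*Step 2 : pending value is bounded.* Fix a machine, a time $t\le r^*$ and a number $0<\theta\le p$. Let $\mathcal S$ consist of the express operations and the ordinary operations of density at least $\theta$ on this machine. Take $s$ from Lemma 4.

Consider the operations of $\mathcal S$ that are pending at $t$ or receive work in $[s,t]$. Each has ready time at least $s$ and target at most $t$. So each has its target in $[s,t]$ or is held at $s$. Those that are held have density at least $\theta$, and hence total duration at most $Y^*/\theta$. By Lemma 6(i), the total duration of all these operations is at most

$$t-s+(\mu+1)D-2+Y^*/\theta .$$

At least $t-s-1$ units of this work are done by time $t$. At most one unit of the work done belongs to an operation that is still pending. Thus the pending operations of $\mathcal S$ have total duration at most $(\mu+1)D+Y^*/\theta$. Those with density in $[\theta,2\theta]$ have total value at most $2\theta(\mu+1)D+2Y^*$.

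Sum over $\theta=p/2,p/4,\dots,p/2^c$, which covers all ordinary densities, and over the machines. We obtain

$$V^*\le2m(\mu+1)pD+2mc\,Y^* .$$

By (6.1) and (6.2), the last term is at most $V^*/2$. Hence

$$V^*\le4m(\mu+1)pD,\qquad Y^*\le pD/2. \tag{6.3}$$

*Step 3 : express operations are punctual.* Suppose that $r^*$ is finite, and let $o$ be an operation that defines it. Apply Lemma 4 to the express operations of its machine, with $t=C_o$. Then $s\le r^*$.

The express operations that receive work in $[s,C_o]$ have ready times in $[s,r^*]$, because they are served in order of ready time. Each has its target in $[s,r^*]$ or is held at $s$. Those that are held are thin, and have total duration at most $Y^*/p\le D/2$. (In the variant, none is held.) Lemma 6(ii) now gives

$$C_o-s-1\le(r^*-s+D/2-1)+D/2 .$$

Thus $C_o\le r^*+D$, which is a contradiction. So $r^*=\infty$, and (6.3) holds at all times.

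Q.E.D.

**Theorem 4:**
For job shops with fixed $m$ and $\mu$ and arbitrary penalties,

(a) there is a $\big(1,\,O(\sqrt z\,(\log2z)^{\mu+1})\big)$-algorithm for equal periods;

(b) there is a $(1,\,O(z\log2z))$-algorithm for periods of arbitrary durations.

*Proof :*
Run Algorithm 1 in case (a), and its variant in case (b). Let $\Pi$ be the total length of the pauses, and let $V^*=\max_tV(t)$. All targets precede $T=\partial_z+\Pi+\mu D$.

By Lemma 7, a job with no operation pending at $T$ is finished by $T+\mu D$. Every other job $j$ contributes at least $\sigma_jA^{-\mu}$ to $V(T)$. These other jobs therefore have total work at most $\mu A^\mu V^*$. After $T$, some machine is busy as long as any work remains. So the reversed schedule ends by $\partial_z+\Gamma$, where

$$\Gamma=\Pi+2\mu D+\mu A^\mu V^* .$$

Reflect the schedule by $t\mapsto\partial_z+\Gamma-t$. This gives a feasible schedule in the original direction of time.

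Consider a job whose last operation is planned in period $k$. In reversed time, this operation starts after $\partial_z-\partial_k$ and before $\partial_z-\partial_{k-1}+\Pi+D$. Since $\Gamma\ge\Pi+D$, its completion time after reflection lies in $(\partial_{k-1},\partial_k+\Gamma]$. Thus the plan is realized with grace $\Gamma$.

In case (b), $V^*=0$ and $\Pi\le z(\mu+1)D$, which proves the bound.

In case (a), a thin operation of job $j$ is shorter than $\sigma_j/p$. By (4.1), $\sum_j\sigma_j\le m(z\Delta+E)$. So the thin operations have total duration at most $\mu m(z\Delta+E)/p$. Since $\Delta>1$, the number of crowded periods is at most

$$4\mu^2m(z+E)/p=O(\sqrt z).$$

Every pause is adjacent to a crowded period, so $\Pi=O(\sqrt z\log2z)$. By Lemma 7, $A^\mu V^*=O(\sqrt z\,(\log2z)^{\mu+1})$. All steps take polynomial time.

Q.E.D.

## 7 Conclusions

We have determined, up to factors $z^\varepsilon$, the grace time that makes the discrete E/T job shop tractable. For fixed $m,\mu\ge3$, and unless P = NP, its exponent in the number of periods is $1/2$ for equal periods and $1$ for unequal periods. Above this threshold the optimal cost can be matched, and below it no constant ratio can be guaranteed. Equality of the periods, which is only a convenience in the single machine formulation, thus changes the complexity of the job shop problem. When all jobs move through the machines in the same direction, a logarithmic grace time is sufficient, although a constant one is not.

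Two questions remain open. For flow shops, our bounds leave the exponent of $\log z$ between $1/4$ and $1$. For job shops with two machines, Theorem 1 does not apply, since its gates use a third machine. The constants in our bounds are large, and we have not tested the dispatching rule numerically.

## References

[1] Bansal, N., Jiang, H., Meka, R., Singla, S. and Sinha, M. (2021) : "Prefix Discrepancy, Smoothed Analysis, and Combinatorial Vector Balancing," arXiv:2111.07049.

[2] Bansal, N. and Kulkarni, J. (2015) : "Minimizing Flow-Time on Unrelated Machines," Proc. 47th ACM Symposium on Theory of Computing.

[3] Bérczi, K., Liu, S., Reis, V. and Tarnawski, J. (2026) : "Weighted Equitability and Matroid-Constrained Discrepancy," arXiv:2608.13983.

[4] Bertsimas, D., Gamarnik, D. and Sethuraman, J. (2003) : "From Fluid Relaxations to Practical Algorithms for High-Multiplicity Job-Shop Scheduling: The Holding Cost Objective," Operations Research, Vol. 51, pp. 798-813.

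[5] Bertsimas, D. and Sethuraman, J. (2002) : "From Fluid Relaxations to Practical Algorithms for Job Shop Scheduling: The Makespan Objective," Mathematical Programming, Vol. 92, pp. 61-102.

[6] Gamarnik, D. (2003) : "Stability of Adaptive and Nonadaptive Packet Routing Policies in Adversarial Queueing Networks," SIAM Journal on Computing, Vol. 32, pp. 371-385.

[7] Garey, M.R., Tarjan, R.E. and Wilfong, G.T. (1988) : "One-Processor Scheduling with Symmetric Earliness and Tardiness Penalties," Mathematics of Operations Research, Vol. 13, pp. 330-348.

[8] Grinberg, V.S. and Sevast'yanov, S.V. (1980) : "Value of the Steinitz Constant," Functional Analysis and Its Applications, Vol. 14, pp. 125-126.

[9] Hall, N.G., Lesaoana, M. and Potts, C.N. (2001) : "Scheduling with Fixed Delivery Dates," Operations Research, Vol. 49, pp. 134-144.

[10] Harhalakis, G., Nagi, R. and Proth, J.M. (1992) : "Single Machine Scheduling with Discrete Earliness and Tardiness," Technical Report TR 92-79, Systems Research Center, University of Maryland.

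[11] Karmarkar, N. and Karp, R.M. (1982) : "An Efficient Approximation Scheme for the One-Dimensional Bin-Packing Problem," Proc. 23rd IEEE Symposium on Foundations of Computer Science, pp. 312-320.

[12] Lee, C.-Y. and Li, C.-L. (1996) : "On the Fixed Interval Due-Date Scheduling Problem," Discrete Applied Mathematics, Vol. 68, pp. 101-117.

[13] Maack, M. and Jansen, K. (2020) : "Inapproximability Results for Scheduling with Interval and Resource Restrictions," Proc. 37th Symposium on Theoretical Aspects of Computer Science.

[14] Müller-Hannemann, M. and Sonnikow, A. (2009) : "Non-Approximability of Just-in-Time Scheduling," Journal of Scheduling, Vol. 12, pp. 555-562.

[15] Sevast'janov, S.V. (1994) : "On Some Geometric Methods in Scheduling Theory: A Survey," Discrete Applied Mathematics, Vol. 55, pp. 59-82.

[16] Tovey, C.A. (1984) : "A Simplified NP-Complete Satisfiability Problem," Discrete Applied Mathematics, Vol. 8, pp. 85-89.
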